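\documentclass[11pt]{amsart}
\usepackage{fullpage}
\usepackage{dsfont}
\usepackage{amsmath,amssymb}
\usepackage[ruled,linesnumbered,algo2e]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\One}{\mathds{1}}
\newcommand{\LN}{\mathbf{LN}}
\newcommand{\Div}{\mathbf{t}_{div}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

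\title{Why gradient descent stalls on deep classic Transformers\\ and how much de-escalation repairs it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The tokens of a randomly initialized post-norm Transformer grow alike with depth. Yu and Zhang argued that this is why deep models fail to train, and proposed to subtract a fraction $\tau$ of the mean token in each block. We prove theorems about training that support both the diagnosis and the remedy, and that locate a sharp threshold for $\tau$. The model is an encoder with $L$ blocks of multi-head softmax attention, ReLU feedforward layers, residual connections and normalization. Its width $d$ is polynomial in $L$, and all its weight matrices are trained. Let $\alpha$ be the strength of the attention branch and $\tau_c=1-(1+\alpha^2)^{-1/2}$.

For the classic Transformer, gradient descent with line search needs $(1+\alpha^2)^{L/2}/d$ steps to improve noticeably on a predictor that is constant along each sequence. An exponential bound holds for every $\tau<\tau_c$. If de-escalation of strength $\tau_c$ is applied after a constant number of initial blocks, the same algorithm fits arbitrary labels at a linear rate that is \emph{independent of the depth}, although no branch is scaled down with depth. For $\tau_c<\tau<1$ and long sequences, gradients grow exponentially with depth.
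\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%
\section{Introduction}

The original, post-norm Transformer \cite{vaswani} is hard to train when it is deep. The usual remedies, such as the pre-norm architecture \cite{xiong} and residual scaling \cite{noci22}, weaken the attention branch as the depth grows. Yu and Zhang \cite{yz} traced the difficulty to \emph{token similarity escalation} (TSE). They proved that, under conditions on the attention matrix, one random attention step raises similarity in expectation. They then proposed a \emph{de-escalation} step that subtracts a fraction $\tau$ of the mean token from all tokens.

Their two main claims concern training: TSE is what stops deep Transformers from learning, and de-escalation removes the obstacle without suppressing attention. Both claims rest on experiments, and the choice of $\tau$ is left open. We prove versions of both claims for gradient descent and determine the critical value of $\tau$.

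\subsection{Token Similarity}

We stack $M$ sequences of $n\ge2$ tokens as the $N=Mn$ rows $x_i$ of a matrix $X\in\R^{N\times d}$, and scale the rows to unit length. Let $\Pi$ be the block-diagonal projection with blocks $\One\One^T/n$, which replaces each token by the mean of its sequence, and let $\Pi^\perp=I-\Pi$.

\begin{definition}
Let $G=XX^T$. The token diversity \cite{yz} and the token spread are
\[
\Div(X)=\|\Pi^\perp X\|^2/\|X\|^2,\qquad
\Delta(G)=\max\{1-G_{ii'}:\ i,i'\text{ in the same sequence}\}.
\]
\end{definition}

For one sequence, $\Div$ is the average of $1-G_{ii'}$ over all pairs, and $\Delta/n\le\Div\le\Delta$. Token similarity is $1-\Div$. We will see that trainability depends on how fast these quantities vanish. Exponential decay stalls training, whereas the decay $L^{-2}$ found at the threshold does not.

\subsection{Related Works}

Collapse of tokens was analyzed in \cite{dong,noci22,yz}, and recently through stochastic limits of random Transformers \cite{agazzi,fedorov,koubbi}. These results concern networks with fixed or random weights. Wang, Han, Luo and Zhang \cite{wang} study training. They show that a collapsed decoder has a loss floor and that its gradients contract under conditions which they check experimentally. They do not bound the time that an optimizer spends in this state. Training times exponential in depth are known for deep \emph{linear} networks that are narrow \cite{shamir,hu}, an obstruction that polynomial width removes \cite{duhu}.

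The principle that deep networks should be initialized between an ordered and a chaotic phase goes back to \cite{poole,schoenholz}. It was related to the infinite-width neural tangent kernel \cite{jacot} in \cite{xiao}. For critical multilayer perceptrons the conditioning of that kernel is analyzed in \cite{terjek}. For Transformers, the works \cite{cowsik,giorlandino} predict trainability from signal propagation and test the predictions numerically. Related ways of removing the mean token appear in \cite{noci23,lu}. Batch normalization, which also subtracts a mean, is known to make gradients explode at infinite width \cite{yang}.

Convergence theorems for Transformers treat shallow models or impose conditions on the initialization \cite{wu,song,qin}, or work in mean-field limits in which each residual branch is infinitesimal \cite{gao,barboni}. We know of none for a post-norm Transformer with random initialization, branches of constant strength and width polynomial in the depth. For ReLU networks without attention such a theorem is due to Allen-Zhu, Li and Song \cite{als}. We borrow two of their devices, namely splitting a net argument over coordinate blocks and treating changes of activation as sparse perturbations.

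\subsection{Contributions}

Let $\tau_c=1-(1+\alpha^2)^{-1/2}$, which is about $0.29$ for $\alpha=1$. At polynomial width we prove the following.

\begin{itemize}
\item For $\tau<\tau_c$, which includes the classic Transformer, gradient descent with line search cannot separate the tokens of a sequence for a number of steps exponential in $L$ (Theorem~\ref{thm:stall}). No noise is added to the algorithm, and the labels are arbitrary.
\item For $|\tau-\tau_c|\le1/L$, gradient descent converges to zero loss at a rate independent of depth and width (Theorem~\ref{thm:train}). This is our main result. The data need only be free of the coincidences that would make fitting impossible for any Transformer.
\item For $\tau_c<\tau<1$ and long sequences, the gradient at initialization is exponentially large in $L$ (Theorem~\ref{thm:explode}).
\end{itemize}

The attention matrices are the true softmax matrices. We assume no spectral gap and no symmetry among the tokens.

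\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix and the operator norm of a linear map, and $\|\cdot\|_2$ for the spectral norm of a matrix. The symbols $\succeq$, $\circ$ and $\avg$ denote the semidefinite order, the entrywise product and an average. The matrix $F[G]$ has entries $F(G_{ii'})$. A correlation matrix is a positive semidefinite matrix with unit diagonal. The positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on the parameters $\alpha,\beta,s,k$ introduced next, and never on $n,M,L,d$ or the data.

%%%%%%%%%%%%%%%%%%%
\section{Analysis of TSE in Training}

\subsection{Transformer Architecture}

Fix branch strengths $\alpha,\beta>0$, a logit scale $s\ge0$ and a head size $k$. There are $h$ heads and $p$ feedforward neurons, where $hk$ and $p$ lie in $[d,5d]$. The usual choice is $hk=d$ and $p=4d$. Algorithm~\ref{alg:block} describes block $l$, with $\phi$ the ReLU.

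\begin{algorithm2e}[ht]
\caption{Block $l$ with de-escalation strength $\tau_l$}\label{alg:block}
\KwIn{$X\in\R^{N\times d}$; weights $Q_u,K_u,V_u\in\R^{d\times k}$, $O\in\R^{hk\times d}$, $W_1,W_2^T\in\R^{d\times p}$.}
$P_u=\mathrm{softmax}\big(s\,XQ_u(XK_u)^T/\sqrt k\big)$, row-wise within each sequence, $u=1,\dots,h$.\\
$Z=X+\alpha(hkd)^{-1/2}\,[P_1XV_1\ \cdots\ P_hXV_h]\,O$.\\
$Y=\LN\big((I-\tau_l\Pi)Z\big)$.\\
\KwOut{$\LN\big(Y+\beta\sqrt2\,(pd)^{-1/2}\,\phi(YW_1)W_2\big)$.}
\end{algorithm2e}

\begin{itemize}
\item Each $P_u$ is a block-diagonal, row-stochastic $N\times N$ matrix.
\item All weights start as independent standard Gaussians. Since tokens have unit length, this is the usual fan-in initialization with its scale written outside the matrices.
\item $\LN$ divides each row by its length and has no trainable parameters. Centering the coordinates as well would confine the tokens to a hyperplane and give the same model in dimension $d-1$, with $\alpha,\beta$ multiplied by $\sqrt{1-1/d}$.
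\item We set $\tau_l=0$ for $l\le l_0$ and $\tau_l=\tau\in[0,1)$ for $l>l_0$. The constant $l_0=l_0(\alpha,\beta,s,k)$ is fixed in Appendix~\ref{app:forward}. The choice $\tau=0$ gives the classic Transformer.
\end{itemize}

Each block consists of two sublayers. Let $X_0$ be the data, $X_j$ the output of sublayer $j\le2L$, $G_j=X_jX_j^T$ and $\Delta_j=\Delta(G_j)$. The prediction is $f(\theta)=X_{2L}v\in\R^N$, where $v\in\R^d$ also starts as a standard Gaussian. The vector $\theta$ collects $v$ and all weight matrices, and $\theta_0$ is its initial value. Quantities without an argument are evaluated at $\theta_0$. For labels $y\in[-1,1]^N$, one per token, put
\[
\Loss(\theta)=\tfrac12\|f(\theta)-y\|^2,\qquad \Loss_*=\tfrac12\|\Pi^\perp y\|^2 .
\]
Thus $\Loss_*$ is the least loss of a predictor that is constant along each sequence. Gradients are computed by the chain rule, with any value $\phi'(0)\in[0,1]$.

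\begin{definition}
A descent sequence is a sequence $\theta_{t+1}=\theta_t-\eta_t\nabla\Loss(\theta_t)$ with $\eta_t\in[0,1]$ and
\begin{equation}\label{eq:armijo}
\Loss(\theta_{t+1})\le\Loss(\theta_t)-\tfrac12\eta_t\|\nabla\Loss(\theta_t)\|^2 .
\end{equation}
Backtracking takes the largest $\eta_t\in\{1,\frac12,\frac14,\dots\}\cup\{0\}$ that satisfies \eqref{eq:armijo}.
\end{definition}

\subsection{How TSE Stalls Gradient Descent}

\subsubsection{An intuitive interpretation}
When the tokens of a sequence are close, attention adds almost the same random vector to each of them. Their differences stay unchanged while their mean grows by the factor $\sqrt{1+\alpha^2}$. De-escalation shrinks the mean by $1-\tau$. After normalization, squared differences have therefore been multiplied by
\[
\chi=\frac1{(1+\alpha^2)(1-\tau)^2},
\]
and $\chi=1$ exactly when $\tau=\tau_c$. This computation describes one random block near collapse. A statement about training requires control of all blocks at once, at every parameter that the optimizer can reach.

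\subsubsection{A theoretical analysis}
We first describe how a very wide block acts on a correlation matrix $G=XX^T$. The feedforward sublayer gives $\kappa[G]$, where \cite{cho}
\[
\kappa(x)=(1-b)x+b\,\kappa_1(x),\qquad
\kappa_1(x)=\frac{\sqrt{1-x^2}+(\pi-\arccos x)x}{\pi},\qquad b=\frac{\beta^2}{1+\beta^2}.
\]
For attention we average over the heads, as in \cite{hron}. Let $P$ be the attention matrix of one random head, whose law depends only on $G$. With $S=I-\tau\Pi$, define
\begin{gather*}
H=G+\alpha^2\E[PGP^T],\qquad r_i^2=(SHS)_{ii},\qquad R=\mathrm{diag}(r_i),\\
\cT_G(T)=R^{-1}S\big(T+\alpha^2\E[PTP^T]\big)SR^{-1},\qquad
\cD(T)=\chi S(T+\alpha^2\Pi T\Pi)S .
\end{gather*}
The attention sublayer gives $G'=\cT_G(G)$. The linear map $\cT_G$ preserves the semidefinite order. The map $\cD$ multiplies $\Pi T\Pi$ by $1$, $\Pi^\perp T\Pi^\perp$ by $\chi$, and the two mixed parts by $\chi(1-\tau)$. Hence $\cD(\Pi)=\Pi$ and $\|\cD\|\le\max\{1,\chi\}$.

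\begin{lemma}\label{lem:block}
Let $G$ be a correlation matrix, $\Delta=\Delta(G)$ and $\tau\le\bar\tau<1$. Constants may depend on $\bar\tau$.
\begin{enumerate}
\item We have $\Delta(\kappa[G])=g(\Delta)$, where $g(x)=1-\kappa(1-x)$ is increasing, concave and $1$-Lipschitz on $[0,2]$, with
\[
\max\{(1-b)x,\ x-Cx^{3/2}\}\le g(x)\le x-cx^{3/2}.
\]
If $G\succeq\lambda I$ with $\lambda\ge0$, then $\kappa[G]\succeq g(\lambda)I$, $\kappa_1[G]\succeq\frac\lambda2I$ and $\kappa'[G]\succeq c\sqrt\lambda\,I$.
\item We have $c\le r_i\le C$, $\ \cT_G(I)\succeq\min\{1,1/\chi\}R^{-2}$ and $\Delta(G')\ge c\Delta$. If $\tau=0$, then $\Delta(G')\le\Delta$.
\item There is a constant $\Delta_*>0$ such that for $\Delta\le\Delta_*$,
\[
r_i^2=\chi^{-1}(1+O(\Delta)),\qquad \Delta(G')=\chi\Delta(1+O(\Delta)),\qquad \|\cT_G-\cD\|\le N^C\sqrt\Delta .
\]
\end{enumerate}
\end{lemma}

All proofs are in the Appendix. The bound on $\cT_G(I)$ comes from the inequality
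\begin{equation}\label{eq:key}
S(I+\alpha^2PP^T)S\ \succeq\ S(I+\alpha^2\Pi)S=\Pi^\perp+\chi^{-1}\Pi ,
\end{equation}
which holds because $P\Pi=\Pi$. At $\tau=\tau_c$ the right-hand side is the identity. So critical de-escalation removes exactly the gain that every stochastic matrix is guaranteed to supply.

We measure the data by $\lambda_0$, the least eigenvalue of the matrix obtained from $X_0X_0^T$ by applying $G\mapsto\kappa[\cT_G(G)]$ three times with $\tau=0$. This number does not depend on $L$ or $\tau$.

\begin{proposition}\label{prop:data}
Suppose that the tokens within each sequence are distinct, and that no two sequences consist of the same set of tokens. Then $\lambda_0>0$.
\end{proposition}

By permutation equivariance, both conditions are necessary for fitting arbitrary labels. Different sequences may share tokens, in which case attention is indispensable.

\begin{assumption}\label{ass}
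We have $\lambda_0>0$, $L\ge2l_0$ and $d\ge(L\nu)^{C_0}$, where $\nu=N/\lambda_0$ and $C_0$ is a sufficiently large constant.
\end{assumption}

We call a quantity \emph{tame} if it is at most $(L\nu\log d)^C$, and write $\Lambda$ for a tame bound that may change from line to line. \emph{With high probability} means with probability at least $1-d^{-c}$ over $\theta_0$. Put $\eps=d^{-1/4}$. The next two propositions describe the finite network at and near initialization.

\begin{proposition}\label{prop:forward}
Let Assumption~\ref{ass} hold and $\tau\le\tau_c+1/L$. With high probability, $\Delta_j\le C/j^2$ for all $j\ge1$, and $\Delta_j\le C\chi^{j/2}+CL\eps$ if $\chi\le1$. Moreover, for $j\ge6$,
\[
\lambda_{\min}(G_j)\ge c\lambda_0\min\{1,\chi\}^{j/2}/j^2
\]
as long as the right-hand side is at least $d^{-1/10}$.
\end{proposition}

\begin{proposition}\label{prop:stable}
Let Assumption~\ref{ass} hold, $\tau\le\tau_c+1/L$, and let $\rho$ be a given tame radius. With high probability, for all $\theta$ with $\|\theta-\theta_0\|\le\rho$ and all $j$,
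\[
\|X_j(\theta)-X_j\|\le\Lambda d^{-1/2},\qquad \|\nabla f(\theta)-\nabla f(\theta_0)\|\le\Lambda d^{-1/50}.
\]
Here $\Lambda$ and $C_0$ depend on the exponent in the bound on $\rho$.
\end{proposition}

We can now state the lower bound.

\begin{theorem}\label{thm:stall}
Let Assumption~\ref{ass} hold, and let $\tau<\tau_c$ satisfy $\chi^L\le d^{-4}$. Put $\delta=d\,\chi^{L/2}$. With high probability, for all labels and all descent sequences,
\[
\Div\big(X_{2L}(\theta_t)\big)\le\delta^2\quad\text{and}\quad\Loss(\theta_t)\ge\Loss_*-\delta
\qquad\text{for all }t\le1/\delta .
\]
\end{theorem}

\subsection{Discussion}

For the classic Transformer with $\alpha=1$, Theorem~\ref{thm:stall} gives a plateau of $2^{L/2}/d$ steps. It applies at every sufficiently large polynomial width, so polynomial overparameterization does not solve the depth problem. Since $\log(1/\chi)\ge2(\tau_c-\tau)$, the hypothesis on $\chi$ holds whenever $\tau\le\tau_c-2(\log d)/L$.

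The proof separates two tasks. The sequence means of the labels can be fitted by a movement of tame length, and the tokens stay collapsed throughout a ball of that radius. Once the means are fitted, the loss can fall by only an exponentially small amount inside the ball. That is too little to carry the iterates out of it in fewer than $1/\delta$ steps.

%%%%%%%%%%%%%%%%%%%
\section{Mitigation of TSE in Transformers}

\subsection{Critical De-escalation}

Let $\Theta=\nabla f(\theta_0)\nabla f(\theta_0)^T\in\R^{N\times N}$ be the tangent kernel of the finite network.

\begin{theorem}\label{thm:train}
Let Assumption~\ref{ass} hold and $|\tau-\tau_c|\le1/L$. There is a constant $C_1$ such that, with high probability,
\begin{equation}\label{eq:ntk}
\nu^{-C_1}L\,I\ \preceq\ \Theta\ \preceq\ \nu^{C_1}L\,I ,
\end{equation}
and the following holds for all labels. Gradient descent with backtracking, or with the constant step $\eta=1/(16L\nu^{C_1})$, is a descent sequence and satisfies
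\[
\Loss(\theta_t)\le\Big(1-\frac{1}{64\,\nu^{2C_1}}\Big)^t\,\Loss(\theta_0)\qquad\text{for all }t\ge0 .
\]
\end{theorem}

Theorems~\ref{thm:stall} and~\ref{thm:train} use the same data, width, initialization and algorithm. Changing the single number $\tau$ from $0$ to $\tau_c$ turns a training time exponential in $L$ into one that does not depend on $L$.

\begin{remark}
Three features of the critical model deserve mention.
\begin{itemize}
\item In every deep block the attention branch has about $\alpha$ times the norm of the skip connection. This ratio does not decay with depth.
\item Token similarity still tends to one, since $\Div(X_{2L})\le C/L^2$.
\item The rate is due to the training of the blocks. The readout contributes only $G_{2L}$ to $\Theta$, and $\lambda_{\min}(G_{2L})\le\Delta_{2L}\le C/L^2$.
\end{itemize}
\end{remark}

The depth cancels for the following reason. The diagonal of the kernel grows linearly in $L$. Distinct tokens remain at distance at least of order $1/L$, so each ReLU layer converts a fraction of order $1/L$ of that diagonal into a multiple of the identity. By \eqref{eq:key}, critical attention sublayers preserve this gain. The least eigenvalue therefore grows linearly in $L$, as does the trace.

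\subsection{Excessive De-escalation}

A larger $\tau$ keeps token diversity bounded away from zero. The next theorem shows the cost of doing so.

\begin{theorem}\label{thm:explode}
Fix $\tau\in(\tau_c,1)$, and let all constants other than $l_0$ depend also on $\tau$. There is a constant $n_0$ such that, if $n\ge n_0$ and Assumption~\ref{ass} holds, then with high probability
\[
\max_i\|\nabla f_i(\theta_0)\|\ \ge\ d^{-1}\exp\big(cL/\sqrt n\big).
\]
\end{theorem}

A ReLU layer shrinks finite distances between tokens but preserves infinitesimal ones. Whatever restores the finite distances must then amplify the infinitesimal ones. The proof makes this quantitative for arbitrary token configurations.

\subsection{Discussion}

For long sequences and polynomial width, the three theorems show that $\tau_c$ is the only fixed strength in $[0,1)$ that avoids both an exponential plateau and exponentially large gradients.

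The results have several limits. The exponent $C_0$ is large, and the head size is fixed as the width grows. Theorem~\ref{thm:train} concerns the training loss in the regime where the weights move little, and says nothing about generalization. Theorem~\ref{thm:stall} uses \eqref{eq:armijo}, so it does not cover stochastic or adaptive optimizers. Theorem~\ref{thm:explode} bounds the size of gradients, not the training time. In particular, there is no conflict with the experiments in \cite{yz}, which use $\tau=1$ at other positions in the block, adaptive optimizers and depth at most $80$. We have not run experiments.

%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

At polynomial width, token similarity escalation keeps gradient descent on a classic Transformer at a trivial loss for a time exponential in depth. De-escalation of strength $1-(1+\alpha^2)^{-1/2}$ removes the dependence of the convergence rate on depth while leaving attention at constant strength. Stronger de-escalation makes gradients explode. Causal attention, smooth activations and widths smaller than the depth remain open.

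\begin{thebibliography}{99}
\bibitem{aak} N.~Agarwal, P.~Awasthi, S.~Kale. A deep conditioning treatment of neural networks. arXiv:2002.01523.
\bibitem{ama} P.-A.~Absil, R.~Mahony, B.~Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.
\bibitem{agazzi} A.~Agazzi, G.~Bruno, E.~Mosig Garc\'ia, S.~Saviozzi, M.~Romito. Stochastic scaling limits and synchronization by noise in deep transformer models. arXiv:2604.26898.
\bibitem{als} Z.~Allen-Zhu, Y.~Li, Z.~Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
\bibitem{barboni} R.~Barboni, M.~V.~de Hoop, T.~Furuya, G.~Peyr\'e. Training infinitely deep and wide transformers. arXiv:2605.17660.
\bibitem{cho} Y.~Cho, L.~Saul. Kernel methods for deep learning. NeurIPS, 2009.
\bibitem{cowsik} A.~Cowsik, T.~Nebabu, X.-L.~Qi, S.~Ganguli. Geometric dynamics of signal propagation predict trainability of transformers. arXiv:2403.02579.
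\bibitem{dong} Y.~Dong, J.-B.~Cordonnier, A.~Loukas. Attention is not all you need: pure attention loses rank doubly exponentially with depth. ICML, 2021.
\bibitem{duhu} S.~Du, W.~Hu. Width provably matters in optimization for deep linear neural networks. arXiv:1901.08572.
\bibitem{fedorov} L.~Fedorov, M.~Sander, R.~Elie, P.~Marion, M.~Lauri\`ere. Clustering in deep stochastic transformers. arXiv:2601.21942.
\bibitem{gao} C.~Gao et al. Global convergence in training large-scale transformers. arXiv:2410.23610.
\bibitem{giorlandino} A.~Giorlandino, S.~Goldt. Two failure modes of deep transformers and how to avoid them. arXiv:2505.24333.
\bibitem{hj} R.~Horn, C.~Johnson. \emph{Matrix Analysis}, 2nd ed. Cambridge University Press, 2012.
\bibitem{hron} J.~Hron, Y.~Bahri, J.~Sohl-Dickstein, R.~Novak. Infinite attention: NNGP and NTK for deep attention networks. ICML, 2020.
\bibitem{hu} W.~Hu, L.~Xiao, J.~Pennington. Provable benefit of orthogonal initialization in optimizing deep linear networks. arXiv:2001.05992.
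\bibitem{jacot} A.~Jacot, F.~Gabriel, C.~Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
\bibitem{koubbi} H.~Koubbi, B.~Geshkovski, P.~Rigollet. Homogenized transformers. arXiv:2604.01978.
\bibitem{lu} P.~Lu. Mean mode screaming: mean--variance split residuals for 1000-layer diffusion transformers. arXiv:2605.06169.
\bibitem{noci22} L.~Noci et al. Signal propagation in transformers: theoretical perspectives and the role of rank collapse. NeurIPS, 2022.
\bibitem{noci23} L.~Noci et al. The shaped transformer: attention models in the infinite depth-and-width limit. NeurIPS, 2023.
\bibitem{poole} B.~Poole, S.~Lahiri, M.~Raghu, J.~Sohl-Dickstein, S.~Ganguli. Exponential expressivity in deep neural networks through transient chaos. NeurIPS, 2016.
\bibitem{qin} Z.~Qin, J.~Zhou, J.~Jiang, Z.~Zhu. On the convergence of gradient descent on learning transformers with residual connections. arXiv:2506.05249.
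\bibitem{schoenholz} S.~Schoenholz, J.~Gilmer, S.~Ganguli, J.~Sohl-Dickstein. Deep information propagation. ICLR, 2017.
\bibitem{shamir} O.~Shamir. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. arXiv:1809.08587.
\bibitem{song} B.~Song, B.~Han, S.~Zhang, J.~Ding, M.~Hong. Unraveling the gradient descent dynamics of transformers. arXiv:2411.07538.
\bibitem{terjek} D.~Terj\'ek, D.~Gonz\'alez-S\'anchez. MLPs at the EOC: spectrum of the NTK. arXiv:2501.13225.
\bibitem{vaswani} A.~Vaswani et al. Attention is all you need. NeurIPS, 2017.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wang} X.~Wang, Q.~Han, X.~Luo, Y.~Zhang. Why post-norm transformers collapse: attention amplification and gradient repair failure. arXiv:2608.09417.
\bibitem{wu} Y.~Wu, F.~Liu, G.~Chrysos, V.~Cevher. On the convergence of encoder-only shallow transformers. arXiv:2311.01575.
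\bibitem{xiao} L.~Xiao, J.~Pennington, S.~Schoenholz. Disentangling trainability and generalization in deep neural networks. ICML, 2020.
\bibitem{xiong} R.~Xiong et al. On layer normalization in the transformer architecture. ICML, 2020.
\bibitem{yang} G.~Yang, J.~Pennington, V.~Rao, J.~Sohl-Dickstein, S.~Schoenholz. A mean field theory of batch normalization. ICLR, 2019.
\bibitem{yz} Y.~Yu, Y.~Zhang. Why ``classic'' Transformers are shallow and how to make them go deep. arXiv:2312.06182.
\end{thebibliography}

\appendix

%%%%%%%%%%%%%%%%%%%
\section{Proofs of Results in Section 2}

Only finitely many tame bounds occur below. We take $C_0$ so large that each is at most $d^{1/1000}$. Union bounds over sublayers and tokens then preserve high probability. We call sublayer $j$ \emph{late} if $j>2l_0$ and \emph{early} otherwise.

\subsection{Proof of Lemma~\ref{lem:block}}\label{app:block}

(1) We have $g'(x)=1-\frac b\pi\arccos(1-x)$ and $\sqrt{2x}\le\arccos(1-x)\le\pi\sqrt{x/2}$. This gives the claims on $g$. Since $\kappa_1(0)=1/\pi$ and $\kappa_1'(x)=\frac12+\frac1\pi\arcsin x$, each $F\in\{\kappa,\kappa_1,\kappa'\}$ is a power series with nonnegative coefficients on $[-1,1]$. By the Schur product theorem,
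\[
F[G]=F[G-\lambda I]+\big(F(1)-F(1-\lambda)\big)I\succeq\big(F(1)-F(1-\lambda)\big)I ,
\]
which gives the three matrix bounds. This eigenvalue bound also appears in \cite{aak}.

(2) Work within one sequence and one head. Let $q_i=x_iQ$ and $k_i=x_iK$. Row $i$ of $PX$ is $a_i=F(q_i)$, where $F:\R^k\to\R^d$ depends on $K$ but not on $Q$. The $q_i$ are standard Gaussian vectors with correlations $G_{ii'}$. Expanding $F$ in Hermite polynomials gives
\[
\E\langle a_i,a_{i'}\rangle=\psi(G_{ii'}),\qquad \psi(x)=\sum_{m\ge0}\psi_mx^m,\quad\psi_m\ge0,\qquad \omega:=\psi'(1)=\E\|\nabla F(q_i)\|^2 ,
\]
where $\nabla F$ is the Jacobian matrix. Each $a_i$ is a convex combination of tokens, so $1-\Delta\le\psi(G_{ii'})\le1$.

The vectors $z_i=(x_i,\alpha a_i)\in\R^d\oplus L^2$ have Gram matrix $H$ and a common length $\varrho$, with $\varrho^2=1+\alpha^2\psi(1)\in[1,1+\alpha^2]$. Let $\bar z$ be their mean and $\hat z_i=z_i-\tau\bar z$. Then $r_i=\|\hat z_i\|\in[(1-\tau)\varrho,2\varrho]$, and $G'$ is the Gram matrix of the vectors $\hat z_i/r_i$. Since $0\le1-x^m\le m(1-x)$ on $[-1,1]$,
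\begin{equation}\label{eq:dist}
\|x_i-x_{i'}\|^2\le\|\hat z_i-\hat z_{i'}\|^2\le(1+\alpha^2\omega)\|x_i-x_{i'}\|^2 .
\end{equation}
The $\hat z_i$ lie on the sphere of radius $\varrho$ about $o=-\tau\bar z$. The point of this sphere in the unit direction $e$ is $\big(\langle o,e\rangle+\sqrt{\varrho^2-\|o\|^2+\langle o,e\rangle^2}\big)e$, which is $4\varrho$-Lipschitz in $e$. Hence $\Delta(G')\ge c\Delta$. The bound on $\cT_G(I)$ is \eqref{eq:key}.

If $\tau=0$, then $G'_{ii'}=(G_{ii'}+\alpha^2\psi(G_{ii'}))/(1+\alpha^2\psi(1))$. It suffices to check that $\psi(G_{ii'})\ge(1-\Delta)\psi(1)$. For $\Delta\le1$ this follows from $\psi(G_{ii'})\ge1-\Delta$ and $\psi(1)\le1$. For $\Delta>1$ it follows from $x^m\ge\min\{x,0\}$.

(3) Within a sequence the entries of $H$ are $1+\alpha^2+O(\Delta)$. The rows of $S$ have sum $1-\tau$ and $\ell^1$ norm at most $2$. This gives the formula for $r_i^2$.

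Let $\ell_{ii'}=s\langle q_i,k_{i'}-\bar k\rangle/\sqrt k$ and $w_{ii'}=nP_{ii'}=e^{\ell_{ii'}}/\avg_{i''}e^{\ell_{ii''}}$. The denominator is at least $1$ by Jensen's inequality. Also
\[
\E e^{t\ell_{ii'}}=\big(1-t^2s^2\|x_{i'}-\bar x\|^2/k\big)^{-k/2},\qquad\|x_{i'}-\bar x\|^2\le2\Delta .
\]
For small $\Delta$ it follows that $\|e^{\ell_{ii'}}-1\|_{L^4}\le C\sqrt\Delta$ and $\E e^{\ell_{ii'}}\le1+C\Delta$. Jensen's inequality also gives $\E w_{ii'}\ge\exp\E\log w_{ii'}\ge1/(1+C\Delta)$. Therefore
\begin{equation}\label{eq:w}
\|w_{ii'}-1\|_{L^4}\le C\sqrt\Delta,\qquad|\E w_{ii'}-1|\le C\Delta .
\end{equation}
With the formula for $r_i^2$, this bounds $\cT_G-\cD$. Next,
$\nabla F(q_i)=\frac s{\sqrt k}\avg_{i'}w_{ii'}(k_{i'}-\bar k)\otimes(x_{i'}-a_i)$ and $\|x_{i'}-a_i\|^2\le2\Delta$, so $\omega\le C\Delta$. The formula for $\Delta(G')$ now follows from \eqref{eq:dist} and
\[
1-G'_{ii'}=\frac{\|\hat z_i-\hat z_{i'}\|^2-(r_i-r_{i'})^2}{2r_ir_{i'}} .\tag*{\qed}
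\]

\subsection{Proof of Proposition~\ref{prop:data}}

Regard each correlation matrix as the Gram matrix of unit vectors. For $\tau=0$, attention sends $x_i$ to a positive multiple of $(x_i,\alpha a_i)$, so it creates no new equal or antipodal pairs. The function $\kappa$ is strictly increasing and $\kappa(-1)>-1$. So the feedforward map creates no new equal pairs and removes all antipodal ones.

If unit vectors are distinct and not antipodal, the entrywise powers of their Gram matrix tend to $I$. Since $\kappa$ has infinitely many positive coefficients, the feedforward map makes such vectors linearly independent. Hence the distinct tokens are linearly independent after two blocks, and different sequences still have different sets of tokens.

In the third block, $a_i$ is a combination with positive coefficients of exactly the tokens in its sequence. So $a_i\ne a_{i'}$ for tokens of different sequences. All $N$ tokens are now distinct, and the last feedforward map makes them linearly independent. \qed

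\subsection{Technical Lemmas}

Both kinds of sublayer have the form $X\mapsto\LN(SZ)$, with
\[
Z=X+\gamma(md)^{-1/2}\Phi(XA)B=\Xi\,\Omega,\qquad
\Xi=\big[X\ \ \gamma m^{-1/2}\Phi(XA)\big],\qquad
\Omega=\begin{bmatrix}I\\B/\sqrt d\end{bmatrix}.
\]
The map $\Phi$ acts separately on the pre-activations $\zeta_u=XA_u$ of independent \emph{units} $u$.
\begin{itemize}
\item For attention, a unit is a head, $A_u=[Q_u\ K_u\ V_u]$, $B=O$, $m=hk$ and $\gamma=\alpha$.
\item For the feedforward sublayer, a unit is a neuron, $A=W_1$, $B=W_2$, $m=p$, $\gamma=\beta\sqrt2$ and $S=I$.
\end{itemize}
For one unit we have $\|\Phi(\zeta)\|\le N^C\|\zeta\|$. The first derivative of $\Phi$, and for heads also the second, is bounded by $N^C(1+\|\zeta\|)^3$. Let $D_u$ be the derivative at $\zeta_u$ and $D=\bigoplus_uD_u$. For a direction $U\in\R^{N\times d}$ write
\[
\dot\Xi=\big[U\ \ \gamma m^{-1/2}D(UA)\big],\qquad\dot Z=\dot\Xi\,\Omega .
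\]

We use three standard facts \cite{vershynin}. A $q\times q'$ standard Gaussian matrix has spectral norm at most $\sqrt q+\sqrt{q'}+x$, except with probability $2e^{-cx^2}$. An average of $q$ independent copies of a variable of sub-exponential norm at most $K$ is within $xK$ of its mean, except with probability $2e^{-cqx^2}$, for $x\le1$. The unit sphere of $\R^q$ has an $x$-net with at most $(1+2/x)^q$ points.

For fixed $w=(w_1,w_2)$, the vector $w\Omega$ has law $\mathcal N(w_1,\|w_2\|^2I/d)$. So for $x\le1$, on a fixed subspace of dimension $q$,
\begin{equation}\label{eq:iso}
\big|\|w\Omega\|^2-\|w\|^2\big|\le x\|w\|^2\quad\text{except with probability }C9^qe^{-cdx^2}.
\end{equation}
For fixed $X$ and $U$, computing variances over the units and then over $B$ gives
\begin{equation}\label{eq:var}
\E\|ZZ^T-\E\Xi\Xi^T\|+\E\|\dot ZZ^T-\E\dot\Xi\Xi^T\|+\E\|\dot Z\dot Z^T-\E\dot\Xi\dot\Xi^T\|\le N^Cd^{-1/2}(1+\|U\|^2).
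\end{equation}
Here $\E\Xi\Xi^T$ equals $H$ for attention and $(1+\beta^2)\kappa[G]$ for the feedforward sublayer.

Call sublayer $j$ \emph{regular} if the following hold.
\begin{enumerate}
\item[(R1)] $\|A\|_2,\|B\|_2\le C\sqrt d$, all entries of $XA$ have modulus at most $\log d$, and $\avg_u(\|D_u\|^2+\|\Phi(\zeta_u)\|^2)\le N^C$.
\item[(R2)] $ZZ^T$ and $\Phi\Phi^T/m$ are within $\eps$ of their means given $X$, and $G_j$ is within $\eps$ of $G_{j-1}'$ or $\kappa[G_{j-1}]$, according to the kind of sublayer.
\item[(R3)] In a feedforward sublayer, at most $d^{0.95}$ neurons have a pre-activation of modulus at most $d^{-1/18}$.
\end{enumerate}
By the facts above and Markov's and Chebyshev's inequalities, all sublayers are regular with high probability. For (R3), the expected count is at most $CNd^{17/18}$.

\begin{lemma}\label{lem:tangent}
Fix $X$ and $U$, and let $T=UU^T$ and $\Delta=\Delta(XX^T)$.
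\begin{enumerate}
\item For the feedforward sublayer, $\E\|\dot\Xi\|^2=(1+\beta^2)\|U\|^2$. If $UX^T=0$, then $\E\dot\Xi\Xi^T=0$ and $\E\dot\Xi\dot\Xi^T=(1+\beta^2)\kappa'[G]\circ T$.
\item For attention, if $UX^T=0$, then $\E\dot\Xi\Xi^T=0$ and $\E\dot\Xi\dot\Xi^T\succeq T+\alpha^2\E[PTP^T]$.
\item For attention, $\E\|S\dot\Xi\|^2\le N^C\|U\|^2$. If $\Delta\le\Delta_*$, then
\[
\E\|S\dot\Xi\|^2\le\big(\max\{1,1/\chi\}+C\sqrt\Delta\big)\|U\|^2 ,
\]
and $\sqrt\Delta$ may be replaced by $\Delta$ when $UX^T=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from the symmetry $A_u\mapsto-A_u$. If $UX^T=0$, then $UA$ is centered and independent of $XA$. This gives the rest of (1), and $\E\dot\Xi\Xi^T=0$ in (2).

For a head, $D_u(UA_u)=(PU+\dot PX)V_u$, where $\dot P$ is the derivative of $P$ in the direction $U$. Thus
\[
\E\dot\Xi\dot\Xi^T=T+\alpha^2\E\big[(PU+\dot PX)(PU+\dot PX)^T\big].
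\]
The cross terms vanish when $UX^T=0$, which proves (2).

The first bound in (3) follows from the bound on $D_u$. Row $i$ of $\dot PX$ is $\avg_{i'}w_{ii'}\dot\ell_{ii'}(x_{i'}-a_i)$, where $\dot\ell_{ii'}$ is the derivative of the logit $s\langle q_i,k_{i'}\rangle/\sqrt k$. Its $L^4$ norm satisfies $\|\dot\ell_{ii'}\|_{L^4}\le C(\|U_i\|+\|U_{i'}\|)$. By \eqref{eq:w},
\[
\E\|\dot PX\|^2+\E\|(P-\Pi)U\|^2\le C\Delta\|U\|^2,\qquad\|\E P-\Pi\|_2\le C\Delta .
\]
The main term is $\|SU\|^2+\alpha^2\|S\Pi U\|^2=\|\Pi^\perp U\|^2+\chi^{-1}\|\Pi U\|^2$, and Cauchy--Schwarz bounds the cross terms by $C\sqrt\Delta\|U\|^2$. When $UX^T=0$, the only cross term is $2\alpha^2\langle S\Pi U,S(\E P-\Pi)U\rangle=O(\Delta)\|U\|^2$.
\end{proof}

The next lemma is a variant of the \L ojasiewicz length argument; see \cite{ama}.

\begin{lemma}\label{lem:path}
Let $\delta\ge0$ and $\mu>0$, and let $\cE$ differ from $\Loss$ by a constant. Suppose that on the ball $\|\theta-\theta_0\|\le\rho$ we have $\cE\ge0$, and $\|\nabla\Loss\|\ge\mu\sqrt\cE$ wherever $\cE>4\delta$. If
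\[
\rho\ge4\sqrt{\cE(\theta_0)}/\mu+\sqrt{2\Loss(\theta_0)}+3,
\]
then every descent sequence stays in the ball while $t\delta\le1$.
\end{lemma}

\begin{proof}
Suppose that $\theta_0,\dots,\theta_t$ lie in the ball. Consider a step between two of them that lowers $\cE$ to $\cE'$. If $\cE>4\delta$, then by \eqref{eq:armijo} its length is at most $2(\cE-\cE')/(\mu\sqrt\cE)\le4(\sqrt\cE-\sqrt{\cE'})/\mu$. These bounds telescope. Every step has squared length at most $2(\cE-\cE')$, since $\eta_t\le1$. So the remaining steps have total length at most $\sqrt{8\delta t}\le3$. Finally $\|\theta_{t+1}-\theta_t\|^2\le2\Loss(\theta_0)$, so $\theta_{t+1}$ lies in the ball.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:forward}}\label{app:forward}

We show that the bounds at index $j$ hold whenever the first $j$ sublayers are regular. We will choose $l_0\ge2/(1-\tau_c)$, so Lemma~\ref{lem:block} applies with $\bar\tau=(1+\tau_c)/2$. Also $c\le\chi\le1+C/L$.

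Write $x_l=\Delta_{2l}$. For $l\le l_0$ we have $x_l\le x_{l-1}-cx_{l-1}^{3/2}+2\eps$. For $l>l_0$ and $x_{l-1}\le\Delta_*$ we have, after decreasing $\Delta_*$,
\begin{equation}\label{eq:spread}
x_l\le g\big(\chi x_{l-1}(1+Cx_{l-1})\big)+2\eps\le\chi\big(x_{l-1}-cx_{l-1}^{3/2}\big)+2\eps .
\end{equation}
In both cases $\tilde x_l=(1+C/L)^{-l}x_l$ satisfies $\tilde x_l\le\tilde x_{l-1}-c\tilde x_{l-1}^{3/2}+2\eps$. We may take $c$ so small that $x-cx^{3/2}$ increases on $[0,2]$. For a large constant $K$, the sequence $2K^2/(l+K)^2$ starts at $2$ and satisfies the reverse inequality for $l\le L$, because $\eps\le L^{-3}$. Hence $x_l\le C/l^2$ as long as the recursion applies, with $C$ independent of $l_0$.

Now fix $l_0\ge\max\{4,2/(1-\tau_c)\}$ with $C/l_0^2\le\Delta_*$. By induction, \eqref{eq:spread} then applies to every $l>l_0$. For $\chi\le1$ it also gives $x_l\le C\chi^l+2L\eps$. For odd indices use $\Delta_{2l+1}\le Cx_l+\eps$.

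We turn to $\lambda_j=\lambda_{\min}(G_j)$ for $j\ge6$. The map $G\mapsto G'$ is $\frac12$-H\"older with constant $N^C$. Indeed, queries and keys can be written as $G^{1/2}$ times standard Gaussian matrices, and $\|G^{1/2}-\tilde G^{1/2}\|_2\le\|G-\tilde G\|_2^{1/2}$. Hence
\begin{equation}\label{eq:start}
\lambda_6\ge\lambda_0-\Lambda\eps^{1/4}\ge\lambda_0/2 .
\end{equation}
By Lemma~\ref{lem:block}, attention gives $\lambda_j\ge\sigma_j\lambda_{j-1}-\eps$. Here $\sigma_j=c$ in early sublayers and $\sigma_j=\min\{1,\chi\}e^{-C\Delta_{j-1}}$ in late ones. Feedforward sublayers give $\lambda_j\ge g(\lambda_{j-1})-\eps$, and $g(x)^{-1/2}\le x^{-1/2}+C$.

While $\lambda_{j-1}\ge d^{-1/10}$, the terms $-\eps$ can be replaced by factors $1-1/L$. Since $\sum_j\Delta_j\le C$, the product of all factors up to index $j$ is at least $c\min\{1,\chi\}^{j/2}$. Induction gives $\lambda_j^{-1/2}\le C\min\{1,\chi\}^{-j/4}(\lambda_0^{-1/2}+j)$, which implies the claim. \qed

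\subsection{Proof of Proposition~\ref{prop:stable}}

At initialization, let $\bN_j$ be the derivative of $Z\mapsto\LN(SZ)$ in sublayer $j$, and put
\[
\bA_jU=UA/\sqrt d,\qquad\bB_jW=\bN_j(\gamma m^{-1/2}WB).
\]
On a regular sublayer these three maps have norm at most $C$. The derivatives of the sublayer with respect to its input and to its own weights are
\[
J_j=\bN_j+\bB_jD\bA_j,\qquad
\bC_j(\dot A,\dot B)=d^{-1/2}\big(\bB_jD(X\dot A)+\bN_j(\gamma m^{-1/2}\Phi\dot B)\big).
\]
They satisfy $\|J_j\|\le\Lambda$ and $\|\bC_j\|\le\Lambda d^{-1/2}$.

We also need a one-token version $J_j^{(i)}$, acting on $\R^d$, for late $j$. For a feedforward sublayer it is the restriction of $J_j$ to row $i$. For attention it is $\chi^{-1/2}$ times the derivative of $\LN$ at row $i$ of $SZ$. We regard the latter as a map of the form above, with $D=0$ and with the factor $\chi^{-1/2}$ included in $\bN_j$.

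Call a set of at most $d^{0.96}$ units \emph{sparse}. An \emph{admissible perturbation} of $J_j$ is a map
\[
J_j+E_j+\bB_jF_j\bA_j ,
\]
where $\|E_j\|\le d^{-1/50}$, and $F_j$ acts unit by unit, has tame norm and vanishes off a sparse set.

\begin{lemma}\label{lem:products}
Let $\tau\le\tau_c+1/L$. With high probability, every product of admissible perturbations of consecutive maps $J_j$ has tame norm. The same holds for the maps $J_j^{(i)}$, for every $i$.
\end{lemma}

\begin{proof}
\emph{Unperturbed products.} Condition on regular sublayers before a late sublayer $j$, and fix $U$. Then
\[
\|S\dot\Xi\|^2=\|SU\|^2+\gamma^2m^{-1}\sum_u\|SD_u(UA_u)\|^2 .
\]
Multiply each summand by the indicator that the entries of $\zeta_u$ have modulus at most $\log d$. This changes nothing on a regular sublayer and does not raise the mean. The summands become independent and bounded by $\Lambda\|UA_u\|^2$, so their sub-exponential norm is at most $\Lambda\|U\|^2$.

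Apply the concentration bound, Lemma~\ref{lem:tangent}, \eqref{eq:iso} and Lemma~\ref{lem:block}(3). For some tame $\Lambda_1$, the probability that sublayer $j$ is regular and
\[
\|J_jU\|>\big(1+C\sqrt{\Delta_{j-1}}+C/L\big)\|U\|
\]
is at most $e^{-d/\Lambda_1}$. Since $\sum_j\sqrt{\Delta_j}\le C\log L$, a product of late maps stretches a fixed $U$ by at most $L^C$, outside an event of probability $2Le^{-d/\Lambda_1}$ within the regular event.

Split $\R^{N\times d}$ into a tame number of coordinate subspaces of dimension at most $d/(10\Lambda_1)$. A union bound over $\frac12$-nets shows that the product has norm at most $2L^C$ on each subspace. Its norm is therefore tame. The $2l_0$ early sublayers contribute another tame factor.

\emph{Sparse blocks.} Let $j'<j$, and let $\One_I,\One_{I'}$ be the projections onto two sparse sets of units. The rows of all matrices in the range of $J_{j-1}\cdots J_{j'+1}\bB_{j'}\One_{I'}$ span a subspace of dimension at most $\Lambda d^{0.96}$. This subspace is independent of the matrix $A$ of sublayer $j$. Restricted to it and to the columns in $I$, that matrix has spectral norm at most $\Lambda d^{0.48}$, except with probability $2\exp(-cd^{0.96}\log^2d)$. There are at most $\exp(Cd^{0.96}\log d)$ pairs $I,I'$. So with high probability, for all of them,
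\[
\|\One_I\bA_jJ_{j-1}\cdots J_{j'+1}\bB_{j'}\One_{I'}\|\le\Lambda d^{-1/50}.
\]

\emph{Expansion.} Expand a perturbed product. At most $(4L)^q$ terms contain exactly $q$ perturbations. Group these perturbations into consecutive pairs. A pair contributes a factor $d^{-1/50}$, either through some $E_j$ or through the last display. So the term has norm at most $\Lambda^{q+1}d^{-\lfloor q/2\rfloor/50}$, and the sum over $q$ is tame.

The proof for $J_j^{(i)}$ is the same. Its attention factors have norm at most $1+C\Delta_{j-1}+C\eps$ by Lemma~\ref{lem:block}(3).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
\emph{Tokens.} A tilde marks values at $\theta$. Suppose inductively that the input $X$ of sublayer $j$ satisfies $\|\tilde X-X\|\le d^{-1/9}$. Then $\|\tilde\zeta-\zeta\|\le\Lambda d^{7/18}$. So at most $\Lambda d^{8/9}$ units have $\|\tilde\zeta_u-\zeta_u\|>d^{-1/18}$. Call these units, and those counted in (R3), \emph{exceptional}. They form a sparse set.

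Write $\Phi(\tilde\zeta_u)-\Phi(\zeta_u)=\hat D_u(\tilde\zeta_u-\zeta_u)$, choosing $\hat D_u$ as follows. For a neuron, use the entrywise difference quotients. For a head with $\|\tilde\zeta_u-\zeta_u\|\le1$, average the derivative along the segment. For any other head, use the rank-one map of least norm, which is tame because $\Phi$ has linear growth. In all cases $\|\hat D_u\|\le\Lambda$. For units that are not exceptional, $\|\hat D_u-D_u\|\le\Lambda d^{-1/18}$. Now
\[
\tilde Z-Z=\tilde X-X+\gamma(md)^{-1/2}\Big(\hat D\big((\tilde X-X)A\big)B+\hat D\big(\tilde X(\tilde A-A)\big)B+\tilde\Phi\,(\tilde B-B)\Big).
\]
The last two terms contribute at most $\Lambda d^{-1/2}$. The average derivative of the normalization between $Z$ and $\tilde Z$ is within $\Lambda d^{-1/9}$ of $\bN_j$. Therefore
\[
\tilde X_j-X_j=\hat J_j(\tilde X_{j-1}-X_{j-1})+e_j ,
\]
with $\hat J_j$ admissible and $\|e_j\|\le\Lambda d^{-1/2}$. The tame bounds here do not depend on $j$. Lemma~\ref{lem:products} gives $\|\tilde X_j-X_j\|\le\Lambda d^{-1/2}$, which closes the induction. In particular, all pre-activations at $\theta$ are tame.

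\emph{Gradients.} It follows that $\tilde D_u$ is tame for all units, and within $\Lambda d^{-1/18}$ of $D_u$ off the exceptional set. The maps $\bA_j,\bB_j,\bN_j$ move by at most $\Lambda d^{-1/2}$. So $\tilde J_j$ is admissible. Moreover, both $\tilde J_j-J_j$ and $\sqrt d\,(\tilde\bC_j-\bC_j)$ have the form $E+\bB_jF$. Here $\|E\|\le d^{-1/50}$, and $F$ has tame norm and range supported on a sparse set.

Consider the functional $\varphi_{ij}(U)=\langle(J_{2L}\cdots J_{j+1}U)_i,v\rangle$. With high probability $\|v\|\le2\sqrt d$, so $\|\varphi_{ij}\|\le\Lambda\sqrt d$. Since $v$ is independent of the blocks, each coordinate of $\varphi_{ij}\bB_j$ is Gaussian with tame variance. With high probability all these coordinates are tame. Hence
\[
\|\varphi_{ij}(E+\bB_jF)\|\le\Lambda d^{0.48}.
\]
The gradient of $f_i$ in the weights of sublayer $j$ is $\varphi_{ij}\bC_j$. Telescope its change, keeping initial factors on the left of each difference and perturbed factors on the right. By Lemma~\ref{lem:products} each term is at most $\Lambda d^{0.48-1/2}$. The change of $v$, and the change of the gradient in $v$, contribute at most $\Lambda d^{-1/2}$. The argument allows any choice of the values $\phi'(0)\in[0,1]$.
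\end{proof}

\subsection{Proof of Theorem~\ref{thm:stall}}

\emph{Step 1: the sequence means stay independent.} Let $C'$ be a large constant, and let $j_1\ge2l_0$ be the least even index with $\chi^{j_1/2}\le(LN)^{-C'}$. The hypothesis gives $j_1\le2L$. By Proposition~\ref{prop:forward}, $\Delta_j\le C(LN)^{-C'}$ for $j\ge j_1$. Also $G_{j_1}\succeq\lambda I$ for some $\lambda\le(LN)^{-C'}$ with $1/\lambda$ tame.

Put $Y_{j_1}=\lambda\Pi$. According to the kind of sublayer, define
\[
Y_j=\cT_{G_{j-1}}(Y_{j-1})-\eps I\qquad\text{or}\qquad Y_j=\kappa[G_{j-1}]-\kappa[G_{j-1}-Y_{j-1}]-\eps I .
\]
These matrices are block diagonal. We claim that $G_j\succeq Y_j$ and $\|Y_j-\lambda\Pi\|\le\lambda/(2N)$.

If this holds at $j-1$, then $Y_{j-1}$ has a positive diagonal. So $G_{j-1}-Y_{j-1}$ is positive semidefinite with entries in $[-1,1]$, and $\kappa[G_{j-1}-Y_{j-1}]\succeq0$. With (R2), this gives $G_j\succeq Y_j$ for both kinds of sublayer.

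For the second claim, use Lemma~\ref{lem:block}(3) with $\cD(\Pi)=\Pi$ and $\|\cD\|\le1$, or use $\kappa'(1-x)=1-O(\sqrt x)$. One sublayer raises $\|Y_j-\lambda\Pi\|$ by at most $\lambda N^C\sqrt{\Delta_{j-1}+\lambda}+N\eps$. For large $C'$ these increments sum to at most $\lambda/(2N)$, which proves the claim.

Thus $\Pi G_{2L}\Pi\succeq\frac\lambda2\Pi$. Put $\mu=\sqrt\lambda/4$. The $f_i(\theta_0)$ are standard Gaussians, so $\Loss(\theta_0)$ is tame with high probability, for all labels. Fix a tame radius
\[
\rho\ge4\sqrt{\Loss(\theta_0)+1}/\mu+\sqrt{2\Loss(\theta_0)}+3 .
\]
By Proposition~\ref{prop:stable}, on the ball of radius $\rho$ we have
\begin{equation}\label{eq:means}
\|X_{2L}(\theta)^T\Pi w\|\ge2\mu\|\Pi w\|\qquad\text{for all }w\in\R^N .
\end{equation}

\emph{Step 2: collapse holds on the whole ball.} Let $j_2\ge2l_0$ be the least even index with $\chi^{j_2/2}\le\eps$. Fix $\theta$ in the ball and two tokens $i,i'$ of one sequence. By Propositions~\ref{prop:forward} and~\ref{prop:stable}, from index $j_2$ on, all tokens of this sequence at $\theta$ lie within $\Lambda d^{-1/8}$ of token $i$ at $\theta_0$.

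A feedforward sublayer multiplies the difference of the two tokens by a secant map. Off a sparse set of neurons, its ReLU difference quotients equal the initial derivatives at token $i$, by the count of exceptional units above. So the secant map is an admissible perturbation of $J_j^{(i)}$.

In an attention sublayer, de-escalation subtracts the same vector from both tokens, and both use the same keys and values. The outputs of head $u$ therefore differ by $F_u((\tilde x_i-\tilde x_{i'})\tilde Q_u)$, where $F_u$ is an average of derivatives with respect to the query. Each such derivative is $s/\sqrt k$ times a covariance of keys and values. So $\|F_u\|$ is at most $C$ times the product of their diameters, which is tame for every head. The squared diameters of the values sum to at most $\Lambda d^{3/4}$ over the heads. Hence $\|F_u\|\le\Lambda d^{-1/18}$ off a sparse set. The secant map is thus $\chi^{1/2}$ times an admissible perturbation of $J_j^{(i)}$.

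By Lemma~\ref{lem:products}, and since $\chi^{j_2/2}\ge c\eps$,
\begin{equation}\label{eq:collapse}
\|\Pi^\perp X_{2L}(\theta)\|\le\Lambda\chi^{L/2-j_2/4}\le\Lambda d^{-7/8}\delta,\qquad
\|\Pi^\perp f(\theta)\|\le\Lambda d^{-3/8}\delta .
\end{equation}

\emph{Step 3: the iterates stay in the ball.} Let $e=\|\Pi(f-y)\|$ and $\cE=\Loss-\Loss_*+\delta$. By \eqref{eq:collapse}, $|\Loss-\Loss_*-e^2/2|\le\delta$ on the ball. So $0\le\cE\le e^2/2+2\delta$. The gradient in $v$ alone gives, by \eqref{eq:means} and \eqref{eq:collapse},
\[
\|\nabla\Loss\|\ge\|X_{2L}(\theta)^T(f-y)\|\ge2\mu e-\delta .
\]
If $\cE>4\delta$, then $e\ge\sqrt\cE\ge2\sqrt\delta$. Since $\sqrt\delta\le d^{-1/2}\le\mu$, we get $\|\nabla\Loss\|\ge\mu\sqrt\cE$. By Lemma~\ref{lem:path}, $\theta_t$ lies in the ball for $t\le1/\delta$. There $\cE\ge0$ and \eqref{eq:collapse} hold, which proves the theorem. \qed

%%%%%%%%%%%%%%%%%%%
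\section{Proofs of Results in Section 3}

\subsection{Proof of Theorem~\ref{thm:train}}

\emph{Step 1: a recursion for the kernel.} Let $\partial X_j$ be the derivative of $X_j$ in the block weights. By Lemma~\ref{lem:products}, with high probability $\|\partial X_j\|\le\Lambda d^{-1/2}$. This event depends only on the first $j$ sublayers. Let $\xi$ be an independent standard Gaussian direction in weight space, and put
\[
U_j=\partial X_j(\xi),\qquad T_j=\E_\xi[U_jU_j^T].
\]
Since $\partial X_j$ has rank at most $Nd$, the trace of $T_j$ is tame.

The entry $(i,i')$ of $\Theta-G_{2L}$ is $v^T(\partial x_i)(\partial x_{i'})^Tv$, where $x_i$ is row $i$ of $X_{2L}$. The $d\times d$ matrix in the middle has trace $(T_{2L})_{ii'}$ and Frobenius norm at most $\Lambda d^{-1/2}$. By Chebyshev's inequality, with high probability
\begin{equation}\label{eq:theta}
\|\Theta-G_{2L}-T_{2L}\|\le\eps .
\end{equation}

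Different sublayers use independent parts of $\xi$. So, with $U=U_{j-1}$,
\[
T_j=\E_\xi\big[(J_jU)(J_jU)^T\big]+\E_\xi\big[(\bC_j\xi)(\bC_j\xi)^T\big].
\]
By (R1) the second term has trace at most $N^C$. In a feedforward sublayer, the part of it due to $W_2$ is within $\Lambda\eps$ of $b\,\kappa_1[G_{j-1}]\succeq\frac b\pi\One\One^T$, by (R2).

For the first term, remove from each row of $U$ its projection on the row span of $X_{j-1}$. The removed part lies in a space of dimension at most $N^2$, so its mean square is at most $\Lambda/d$. Up to an error $\Lambda d^{-1/2}$, we may therefore assume $UX_{j-1}^T=0$.

The weights of sublayer $j$ are independent of $U$. Average \eqref{eq:var} over $\xi$ and apply Markov's inequality. With high probability, $\dot Z\dot Z^T$ and $\dot ZZ^T$ are within $\eps$, in $\E_\xi$-mean, of the expectations in Lemma~\ref{lem:tangent}. The matrix $\dot ZZ^T$ is Gaussian in $\xi$, so its mean square is at most $\Lambda\eps^2$. Thus $\bN_j$ acts on $\dot Z$, up to an error $\Lambda\eps$ in $L^2$, as $R^{-1}S$ for attention and as $(1+\beta^2)^{-1/2}$ otherwise.

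Write $\cT_j=\cT_{G_{j-1}}$ and $\Sigma_j=0$ for attention. Write $\cT_j(T)=\kappa'[G_{j-1}]\circ T$ and $\Sigma_j=\frac b\pi\One\One^T$ for feedforward sublayers. We have shown that
\[
T_j\succeq\cT_j(T_{j-1})+\Sigma_j-\Lambda\eps I,\qquad \tr T_j\le\sigma_j\tr T_{j-1}+N^C .
\]
By Lemmas~\ref{lem:block}(3) and~\ref{lem:tangent}, we can take $\sigma_j=N^C$ in early sublayers and $\sigma_j=1+C\Delta_{j-1}+C/L$ in late ones. So $\prod_j\sigma_j\le N^C$ and $\tr T_{2L}\le N^CL$. With \eqref{eq:theta}, this proves the upper bound in \eqref{eq:ntk}.

The same lemmas give $\tr\cT_j(T)\le\sigma_j\tr T$ for all $T\succeq0$. The errors therefore grow by at most a tame factor, and
\[
T_{2L}\succeq\hat T_{2L}-\Lambda\eps I,\qquad\text{where }\hat T_j=\cT_j(\hat T_{j-1})+\Sigma_j,\quad\hat T_0=0 .
\]

\emph{Step 2: the least eigenvalue.} Let $C'$ be a large constant. If $L\le\nu^{2C'}$, then \eqref{eq:theta} and Proposition~\ref{prop:forward} give $\lambda_{\min}(\Theta)\ge c\lambda_0/L^2\ge L\nu^{-C}$. So assume $L>\nu^{2C'}$.

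We first bound the diagonal of $\hat T_j$. The diagonal blocks of $\cT_j(T)$ depend only on those of $T$, and $\One\One^T$ has the same diagonal blocks as $n\Pi$. For $j>L$ we have $\Delta_{j-1}\le C/L^2$. So, on block-diagonal matrices, $\cT_j$ is within $N^C/L$ of $\cD$ or of the identity. Both of these maps fix $\Pi$ and have norm at most $1+C/L$. Hence a product of at most $L/N^{C'}$ consecutive such maps sends $n\Pi$ to a matrix whose diagonal entries are at least $\frac12$. Summing over the most recent terms $\Sigma_{j'}$ gives
\[
(\hat T_j)_{ii}\ge a:=cL/N^{C'}\qquad\text{for all $i$ and all }j\ge3L/2 .
\]

Let $t_j=\lambda_{\min}(\hat T_j)$ and $j>3L/2+1$. For attention, Lemma~\ref{lem:block}(2),(3) give $t_j\ge(1-C/L)t_{j-1}$. For a feedforward sublayer, Lemma~\ref{lem:block}(1) and Proposition~\ref{prop:forward} show that $\kappa'[G_{j-1}]\succeq\mu I$ with $\mu=c\sqrt{\lambda_0}/L\le1/L$. This matrix has unit diagonal, so
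\[
\kappa'[G_{j-1}]\circ\hat T_{j-1}=\big(\kappa'[G_{j-1}]-\mu I\big)\circ\hat T_{j-1}+\mu\,\mathrm{diag}(\hat T_{j-1})\succeq\big((1-\mu)t_{j-1}+\mu a\big)I .
\]
There are at least $L/5$ such sublayers. Hence $t_{2L}\ge cL\mu a\ge L\nu^{-C}$, which completes the proof of \eqref{eq:ntk}.

\emph{Step 3: convergence.} Put $a_\pm=L\nu^{\pm C_1}$. Choose a tame radius $\rho$ as in Lemma~\ref{lem:path}, with $\cE=\Loss$, $\delta=0$ and $\mu=\sqrt{a_-/2}$. On the ball of radius $2\rho$, Proposition~\ref{prop:stable} shows that $\nabla f$ is within $\eps_1=\Lambda d^{-1/50}\le\sqrt{a_-}/16$ of $\nabla f(\theta_0)$. So $w=\nabla\Loss(\theta)$ satisfies
\[
\|w\|\ge\tfrac12\sqrt{a_-}\,\|f(\theta)-y\|=\sqrt{a_-\Loss(\theta)/2}.
\]
By Lemma~\ref{lem:path}, descent sequences never leave the ball of radius $\rho$.

Let $\theta$ lie in that ball with $\Loss(\theta)\le\Loss(\theta_0)$, and let $\eta\le1/(8a_+)$. The segment from $\theta$ to $\theta-\eta w$ lies in the ball of radius $2\rho$. Along it $f$ is Lipschitz, and its right derivative is given by the chain rule with suitable values $\phi'(0)\in\{0,1\}$. So the increment of $f$ is within $2\eps_1\eta\|w\|$ of $-\eta\nabla f(\theta)w$, and has norm at most $2\sqrt{a_+}\,\eta\|w\|$. Therefore
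\[
\Loss(\theta-\eta w)\le\Loss(\theta)-\eta\|w\|^2\Big(1-\frac{4\eps_1}{\sqrt{a_-}}-2\eta a_+\Big)\le\Loss(\theta)-\tfrac12\eta\|w\|^2 .
\]
Both step rules thus produce descent sequences with $\eta_t\ge1/(16a_+)$. Each step multiplies the loss by at most $1-a_-/(64a_+)$. \qed

\subsection{Proof of Theorem~\ref{thm:explode}}

It suffices to consider one sequence, so let $N=n$. We work on the event that all sublayers are regular. The bound \eqref{eq:start} still holds, because the first three blocks are not de-escalated.

\emph{Step 1: the tokens stay spread.} By Lemma~\ref{lem:block}, every sublayer satisfies $\Delta_j\ge c\Delta_{j-1}-\eps$. Since $\chi>1$, a late block satisfies $\Delta_{2l}\ge\frac{1+\chi}2\Delta_{2l-2}-2\eps$ whenever $\Delta_{2l-2}$ is below a small constant. Also $\Delta_6\ge\lambda_{\min}(G_6)\ge\lambda_0/2$. Hence there is $l_1$, with $l_0\le l_1\le C\log\nu$, such that
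\[
\Delta_j\ge c\quad\text{and}\quad\Div(X_j)\ge c/n\qquad\text{for }j\ge2l_1 .
\]
If $L\le l_1$ the theorem is trivial, since $\|\nabla f_i\|\ge1$. So assume $L>l_1$.

\emph{Step 2: maintaining the spread requires expansion.} For the attention sublayer of block $l>l_1$, use the notation of Appendix~\ref{app:block} and put
\[
\bar r^2=\avg_ir_i^2,\qquad\Gamma_l=(1+\alpha^2\omega)/\bar r^2 .
\]
Since all $z_i$ have length $\varrho$,
\[
\langle\hat z_i/r_i,\bar z\rangle=\Psi(r_i^2),\qquad
\Psi(x)=\frac{(\varrho^2-\tau^2\|\bar z\|^2)\,x^{-1/2}-x^{1/2}}{2\tau}.
\]
The function $\Psi$ is convex, and $\Psi(\bar r^2)=\|\avg_i\hat z_i\|\,\|\bar z\|/\bar r$. Jensen's inequality gives $\|\avg_i\hat z_i/r_i\|\ge\|\avg_i\hat z_i\|/\bar r$, which is also trivially true if $\bar z=0$. Together with \eqref{eq:dist} and (R2), this yields
\[
\Div(X_{2l-1})\le\frac{\avg_{i,i'}\|\hat z_i-\hat z_{i'}\|^2}{2\bar r^2}+\eps\le\Gamma_l\,\Div(X_{2l-2})+\eps .
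\]
By the concavity of $g$ and Step 1,
\[
\Div(X_{2l})\le g\big(\Div(X_{2l-1})\big)+\eps\le\big(1-c/\sqrt n\big)\,\Gamma_l\,\Div(X_{2l-2}).
\]
Multiplying these inequalities and using Step 1 again, we obtain
\begin{equation}\label{eq:gamma}
\prod_{l=l_1+1}^L\Gamma_l\ge\frac cn\exp\big(c(L-l_1)/\sqrt n\big).
\end{equation}

\emph{Step 3: expansion makes volumes grow.} This step is modeled on Oppenheim's determinant inequality \cite{hj}. For $U\in\R^{n\times d}$ with rows $U_i$, let $\sigma_i$ be the distance from $U_i$ to the span of $U_1,\dots,U_{i-1}$ and the rows of $X$. Then $\mathrm{vol}(U|X)=\prod_i\sigma_i$ is the volume spanned by the rows of $U$ modulo those of $X$.

Let $U$ be determined by earlier sublayers and have positive volume. Let $e_i$ be the unit Gram--Schmidt vector of $U_i$, so that $\langle U_i,e_i\rangle=\sigma_i$. In an attention sublayer, the Gaussian vector $\xi=(e_iQ_u)_u$ is independent of $\Xi$ and of the first $i-1$ rows of $\dot\Xi$, because a token's query affects only its own row. Moreover,
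\[
\dot\Xi_i=\sigma_iw+w',\qquad w=\big(e_i,\ \alpha m^{-1/2}D^{(i)}\xi\big).
\]
Here $D^{(i)}$ is the derivative of row $i$ of $\Phi$ in its own queries. The vector $w'$ is independent of $\xi$ and orthogonal to $(e_i,0)$.

Let $\mathcal V$ be the span of $w'$, the rows of $\Xi$ and the first $i-1$ rows of $\dot\Xi$. It has dimension at most $2n$, is orthogonal to $(e_i,0)$, and is independent of $\xi$. Given everything except $\xi$, the second component of $w$ is a centered Gaussian vector with covariance at most $(\Lambda/d)I$. So with high probability the projection of $w$ on $\mathcal V$ has length at most $\eps$. Chebyshev's inequality over the heads gives $\|w\|^2\ge1+\alpha^2\omega-\eps$. Hence the distance from $\dot\Xi_i$ to $\mathcal V$ is at least $\sigma_i\sqrt{1+\alpha^2\omega}\,(1-C\eps)$.

By \eqref{eq:iso}, multiplication by $\Omega$ changes the successive distances by factors of at least $1-\eps$. Multiplication by $S$ preserves the row span of $Z$ and multiplies the volume by $\det S=1-\tau$. Modulo that span, the derivative of $\LN$ divides row $i$ by $r_i+O(\eps)$, and $\prod_ir_i\le\bar r^n$. So the attention sublayer multiplies the volume by at least $(1-\tau)\Gamma_l^{n/2}(1-\Lambda\eps)$.

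For a feedforward sublayer, repeat the argument with $\xi=e_iW_1$. Now both $\|w\|^2$ and the squared row lengths are $1+\beta^2+O(\eps)$, so the factor is at least $1-\Lambda\eps$.

By \eqref{eq:gamma}, blocks $l_1+1,\dots,L$ multiply $\mathrm{vol}^{1/n}$ by at least
\[
\frac c{\sqrt n}\exp\Big((L-l_1)\Big(\frac c{\sqrt n}-\frac1n\log\frac1{1-\tau}\Big)\Big)\ \ge\ \Lambda^{-1}\exp\big(c'L/\sqrt n\big),
\]
where $c'>0$ is a constant, provided that $n\ge n_0$.

\emph{Step 4: a direction in weight space.} By Lemma~\ref{lem:block}(1),(2), each sublayer reduces $\lambda_{\min}(G_j)$ by at most a constant factor, up to $\eps$. Since $l_1\le C\log\nu$, the feedforward features of block $l_1$ satisfy $\Phi\Phi^T/p\succeq I/\Lambda$.

Choose $\dot Z$ with orthonormal rows that are orthogonal to the rows of $Z$ in that sublayer. It is produced by a change of $W_2$ of norm at most $\Lambda\sqrt d$, and after normalization it has $\mathrm{vol}^{1/n}\ge c$. By Step 3, some row $U_i$ of the resulting change of $X_{2L}$ has length at least $\Lambda^{-1}\exp(cL/\sqrt n)$. Since $v$ is independent of $U_i$, with high probability $|\langle U_i,v\rangle|\ge d^{-1/4}\|U_i\|$. Therefore
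\[
\|\nabla f_i(\theta_0)\|\ge\Lambda^{-1}d^{-3/4}\exp(cL/\sqrt n)\ge d^{-1}\exp(cL/\sqrt n).\tag*{\qed}
\]

\end{document}
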